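# The Smallest Frankl-Complete Families and Semi-Uniform Families over Arbitrary Universes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family $F_c$ of finite sets is *Frankl-complete* (FC) if every union-closed family containing $F_c$ has an element of $\bigcup F_c$ in at least half of its members. Marić, Vučković and Živković found that, over a 6-element universe, the sizes of its members can already force a family to be nonFC. We ask which sizes force this over every universe. We prove that the smallest FC-family of $k$-element sets has $(1+o(1))\,2^k/(4\ln k)$ members. For mixed sizes, with $l_j$ sets of size $j$, we show that the answer is governed, up to absolute constant factors, by $\max_k \ln(k+1)\sum_{j\ge k}l_j2^{-j}$.

## 1. Introduction

*Frankl's conjecture* asserts that a finite union-closed family with a nonempty member has an *abundant* element, one that lies in at least half of its members. A classical approach is to look for subfamilies that guarantee such an element. A family $F_c$ is an *FC-family* if every union-closed $F\supseteq F_c$ has an abundant element in $\bigcup F_c$. A single set with one or two elements forms an FC-family, but a single set with three elements does not [14].

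Marić, Vučković and Živković [12] classified all FC-families over six points. In doing so they singled out the *semi-uniform* families, whose status is determined by the number of members of each size. For example, three 4-sets, six 5-sets and one 6-set on six points never form an FC-family.

We ask what remains of this phenomenon when the universe is unrestricted. The sizes can then force a family to be FC only through a singleton or a doubleton (Proposition 5). The other direction is a genuine extremal problem: *which numbers of sets of each size force a family to be nonFC, however the sets are arranged?*

The basic case concerns $m(k)$, the least number of members of an FC-family of $k$-element sets. It is known that $m(1)=m(2)=1$ and $m(3)=3$ [12, 14]. For $k\ge2$, the $k$-subsets of a $(2k-2)$-set form an FC-family ([6]; see [13, Theorem 11]), so $m(k)=O(4^k/\sqrt k)$. We know of no better general upper bound in the literature, and of no lower bound that grows with $k$.

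The answer has three parts.

1. Every FC-family $F_c$ of nonempty sets satisfies the Kraft-type inequality
$$\sum_{A\in F_c}2^{1-|A|}\bigl(\sqrt{2\ln|A|}+4\bigr)^2\ge1\qquad\text{(Theorem 4).}$$
2. Random $k$-sets on about $k^2/(2\ln k)$ points attain this bound asymptotically, so
$$m(k)=(1+o(1))\frac{2^k}{4\ln k}\qquad\text{(Theorem 6).}$$
3. Let $l_j$ be the prescribed number of sets of size $j$. If $\max_{k\ge1}\ln(k+1)\sum_{j\ge k}l_j2^{-j}$ is below one positive absolute constant, then no arrangement of the sets is FC. If it is above another, then some arrangement is FC (Theorem 7).

**Overview of the paper.** Section 2 fixes notation and lists the standard inequalities used. Section 3 recalls Poonen's theorem and defines the problem. Section 4 constructs FC-families with few members, and Section 5 gives conditions under which a family is not FC. Section 6 combines the two directions, and Section 7 discusses open questions. The longer proofs are in the Appendix.

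**Related work.** FC-families were characterized by Poonen [14] and named by Vaughan [19]; see the survey [2]. Much subsequent work concerns FC$(k,n)$, the least number such that *every* family of that many $k$-subsets of an $n$-set is FC. It was studied by Morris [13], Pulaj [15], and Pulaj and Wood [16]. In contrast, $m(k)$ asks when *some* family is FC.

Ellis, Ivan and Leader [3] determined asymptotically how rare the elements of a single $k$-element member can be. Gilmer [7] proved Frankl's conjecture with a smaller positive constant in place of $1/2$.

The function $m(k)$ resembles the least number of edges in a $k$-uniform hypergraph without property B. Choosing random sets on roughly $k^2$ points is Erdős's idea from that problem [4]. We also use the counting of directed cube edges applied to union-closed families by Karpas [11], and the method of random paths of Jerrum and Sinclair [10, 18].

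## 2. Background and notation

All sets and families are finite. The powerset of $V$ is $\mathsf{pow}\,V$. We write $W+j$ for $W\cup\{j\}$, $W-j$ for $W\setminus\{j\}$, and $x_+$ for $\max(x,0)$. A *down-set* is a family closed under taking subsets. An *up-set* in $\mathsf{pow}\,V$ is a family closed under taking supersets within $V$.

We use the following standard facts. For the concentration inequalities see [1].

- **Edge-isoperimetric inequality** [9]. A nonempty set $D$ of vertices of the $N$-cube is joined to its complement by at least $|D|\log_2(2^N/|D|)$ edges.
- **Harris's inequality** [8]. Nonincreasing functions $f,g$ on a cube satisfy $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$ under the uniform measure.
- **Hoeffding's inequality.** If $Y=\sum v_jx_j$, where the $x_j$ are independent uniform signs and $\sum v_j^2\le1$, then $\mathbb P(Y>t)\le e^{-t^2/2}$ for $t>0$. Integration gives
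$$\mathbb E[Y1_{Y>t}]\le(t+1/t)e^{-t^2/2}.\tag{1}$$
- **Chernoff's inequality.** Let $Z$ be a sum of independent indicators and $0<\varepsilon\le1$. If $\mathbb EZ\ge\mu$, then $\mathbb P(Z\le(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/3}$. If $\mathbb EZ\le\mu$, then $\mathbb P(Z\ge(1+\varepsilon)\mu)\le e^{-\varepsilon^2\mu/3}$.
- **McDiarmid's inequality.** Suppose a function $\Psi$ of $d$ independent variables changes by at most $c$ when one variable changes. Then $\mathbb P(\Psi>\mathbb E\Psi+t)\le e^{-2t^2/(dc^2)}$ for $t>0$.
- **Berry–Esseen theorem** [5]. The distribution function of a normalized sum of $N$ independent uniform signs is uniformly within $O(N^{-1/2})$ of the standard normal one.

## 3. Basic notions

### 3.1. FC-families

**Definition 1.** A family $F_c$ is an *FC-family* if, for every union-closed $F\supseteq F_c$, some element of $\bigcup F_c$ lies in at least $|F|/2$ members of $F$. Otherwise it is a *nonFC-family*.

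Adding sets to an FC-family keeps it FC. The status is unaffected by closing under unions and by adding or removing the empty set [12]. From now on, the members of $F_c$ are nonempty.

### 3.2. Weights and shares

**Definition 2.** A *weight function* on $V$ is a map $w:V\to[0,\infty)$ that is not identically zero. We write $w(S)=\sum_{j\in S}w_j$. The *share* of $S\subseteq V$ is
$$X(S)=w(S)-w(V\setminus S),$$
and the share of a family is the sum of the shares of its members.

A *union-closed extension* of $F_c$ is a union-closed $F\subseteq\mathsf{pow}\bigcup F_c$ such that $S\cup A\in F$ for all $S\in F$ and $A\in F_c$.

**Theorem 1** (Poonen [14]). *A family $F_c$ is FC if and only if there is a weight function on $\bigcup F_c$ for which every union-closed extension of $F_c$ has nonnegative share.*

We call such a weight function a *Poonen weight* for $F_c$.

### 3.3. $L$-partitioning

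**Definition 3.** Let $L=[l_0,l_1,\dots]$ be a finite list of nonnegative integers with $l_0=0$. As in [12], a family is *$L$-partitioned* if it has exactly $l_j$ members of size $j$ for each $j$. Entries beyond the end of the list are zero.

We call $L$ a *nonFC-list* if every $L$-partitioned family, over any universe, is nonFC. We put
$$\kappa(L)=\max_{k\ge1}\ \ln(k+1)\sum_{j\ge k}l_j2^{-j}.$$

Thus a list whose only nonzero entry is $l_k$ is a nonFC-list exactly when $l_k<m(k)$.

## 4. Proving that a Family is FC

### 4.1. Boundaries of down-sets

**Definition 4.** Let $C\subseteq\mathsf{pow}\,V'$. A *boundary pair* of $C$ is a pair $(W,j)$ with $W\in C$, $j\in V'\setminus W$ and $W+j\notin C$. The *boundary* $\partial C$ is the sum of $w_j$ over these pairs.

The *link* of $i$ in $F_c$ is $\{A-i: i\in A\in F_c\}$. A down-set *avoids* a family if it contains no member of that family.

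**Proposition 1.** *For a down-set $D\subseteq\mathsf{pow}\,V'$, we have $\partial D=\sum_{W\in D}\bigl(w(V'\setminus W)-w(W)\bigr)$.*

*Proof.* Deleting $j$ matches the members of $D$ that contain $j$ with those members $W\not\ni j$ for which $(W,j)$ is not a boundary pair. ∎

Our constructions are verified through the following auxiliary lemma.

**Lemma 1.** *Let $F_c\subseteq\mathsf{pow}\,V$ with $V\ne\emptyset$, and let $w$ be positive on $V$. Suppose that for every $i\in V$, every down-set $D\subseteq\mathsf{pow}(V-i)$ avoiding the link of $i$ satisfies $\partial D\ge w_i|D|$. Then $F_c$ is FC.*

**Example 1.** Take the five 4-subsets of a 5-set, with unit weights. A nonempty down-set avoiding a link consists of $\emptyset$, some $v\le4$ singletons and some $e\le\binom v2$ pairs. Proposition 1 gives $\partial D-|D|=3+v-e>0$. This recovers Vaughan's result [19] that the family is FC.

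### 4.2. Random families

In the rest of this section $k$ is larger than a suitable absolute constant, and
$$\delta=\frac1{\sqrt{\ln k}},\qquad u=\sqrt{2\ln\ln k},\qquad n_0=\left\lceil\frac{k^2}{(\sqrt{2\ln k}-2u)^2}\right\rceil.$$
Note that
$$\frac{n_0}{2k^2}=\frac1{4\ln k}\left(1+O\Bigl(\sqrt{\tfrac{\ln\ln k}{\ln k}}\Bigr)\right).\tag{2}$$

**Lemma 2.** *Let $n\ge n_0$, let $(N,r)$ be $(n,k)$ or $(n-1,k-1)$, and let $k^{-20}\le\alpha\le2$. Choose at least $(1+3\delta)\alpha2^r/k$ independent uniform $r$-subsets of an $N$-set with unit weights. With probability at least $1-\exp(-2^{2k/3})$, every down-set $D$ avoiding them satisfies $\partial D\ge\alpha|D|$.*

The value of $n_0$ arises as follows. Forcing a $k$-set into a random subset of an $n$-set raises its size by about $k/\sqrt n$ standard deviations. The proof needs a deviation of this size to have probability well above $1/k$, which holds until $k/\sqrt n$ approaches $\sqrt{2\ln k}$.

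**Theorem 2.** *Let $k$ be large and $n_0\le n\le\exp(2^{k/2})$. If $M\ge(1+4\delta)2^{k-1}n/k^2$, then $M$ independent uniform $k$-subsets of an $n$-set form an FC-family with probability at least $1-\exp(-2^{k/2})$.*

*Proof.* The number of chosen sets containing a given element $i$ is binomial, with mean at least $(1+4\delta)2^{k-1}/k$. By Chernoff's inequality it is at least $(1+3\delta)2^{k-1}/k$, except with probability at most $\exp(-2^{2k/3})$.

Given which sets contain $i$, the corresponding members of the link are independent and uniform. Apply Lemma 2 with $\alpha=1$, take a union bound over $i$, and apply Lemma 1 with unit weights. ∎

### 4.3. Sets of different sizes

Larger sets can be used as well, with a set of size $j$ worth $2^{k-j}$ sets of size $k$. We keep $k$ elements of each set in a core of size $n_0$ and place the others in a large pool of light elements.

**Theorem 3.** *If $k$ is large and $\sum_{j=k}^{k^2}l_j2^{-j}\ge(1+8\delta)n_0/(2k^2)$, then some $L$-partitioned family is FC.*

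## 5. Proving that a Family is not FC

We derive conditions that every FC-family satisfies. Let $w$ be a Poonen weight for $F_c$, let $S$ be a uniformly random subset of $V=\bigcup F_c$, and write $X=X(S)$.

An element $j$ is *pivotal* for an up-set $U$ if $S\in U$ and $S-j\notin U$. Pairing sets that differ only in $j$ gives
$$\mathbb E[X1_{S\in U}]=\sum_jw_j\,\mathbb P(j\text{ is pivotal for }U).\tag{3}$$

**Proposition 2.** *Let $i\in V$, and let $U$ be an up-set whose members all contain $i$. If $U$ contains every $A\in F_c$ with $i\in A$, then $\mathbb E[X1_{S\in U}]\ge w_i/2$.*

*Proof.* The family $\mathsf{pow}(V-i)\cup U$ is union-closed and contains $F_c$, so it has nonnegative share. Also $\mathbb E[X1_{i\notin S}]=-w_i/2$. ∎

The smallest choice of $U$ gives the test families used by Morris [13]. They imply a degree condition. Below, sums over $A$ range over members of $F_c$.

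**Proposition 3.** *Every FC-family has an element $i$ with $\sum_{A\ni i}|A|\,2^{1-|A|}\ge1$.*

*Proof.* Let $i$ have maximum weight, and let $U$ be generated by the members containing $i$. If $j$ is pivotal, then $j\in A\subseteq S$ for one of these members. By (3) and Proposition 2,
$$w_i/2\le\sum_{A\ni i}2^{-|A|}w(A)\le w_i\sum_{A\ni i}|A|\,2^{-|A|}.\qquad∎$$

It follows that the bound on $M$ in Theorem 2 is a sharp threshold.

**Proposition 4.** *Let $k$ and $n$ be as in Theorem 2. If $M\le(1-\delta)2^{k-1}n/k^2$, then the random family is nonFC with probability at least $1-\exp(-2^{k/2})$.*

*Proof.* By Chernoff's inequality and a union bound, with this probability every element lies in fewer than $2^{k-1}/k$ sets. Apply Proposition 3. ∎

Proposition 3 gives only $m(k)\ge2^{k-1}/k$. To do better, we enlarge $U$ by all sets that contain $i$ and have unusually large share. Members of $F_c$ of large weight then contribute almost nothing further. This leads to the next two theorems.

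**Theorem 4.** *Every FC-family $F_c$ of nonempty sets satisfies*
$$\sum_{A\in F_c}2^{1-|A|}\bigl(\sqrt{2\ln|A|}+4\bigr)^2\ge1.$$

**Theorem 5.** *If some $L$-partitioned family is FC, then $\kappa(L)\ge1/20000$.*

Theorem 4 has the asymptotically optimal constant. Theorem 5 is stronger when the sizes are spread over many different scales.

## 6. Semi-uniform families

We first settle the lists that force a family to be FC.

**Proposition 5.** *All $L$-partitioned families, over all universes, are FC if and only if $l_1+l_2>0$.*

*Proof.* A singleton or a doubleton makes a family FC. Pairwise disjoint sets of sizes at least 3 form a nonFC-family by Proposition 3, since $j2^{1-j}<1$ for $j\ge3$. ∎

The next theorem is our main result.

**Theorem 6.** *For every $k\ge1$, an FC-family whose members all have at least $k$ elements has at least $2^{k-1}/(\sqrt{2\ln k}+4)^2$ members. As $k\to\infty$,*
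$$m(k)=\frac{2^k}{4\ln k}\left(1+O\Bigl(\sqrt{\tfrac{\ln\ln k}{\ln k}}\Bigr)\right).$$

*Proof.* Increasing $j\ge1$ by one multiplies $\sqrt{2\ln j}+4$ by less than $1.3$. Hence $2^{-j}(\sqrt{2\ln j}+4)^2$ is decreasing, and the lower bound follows from Theorem 4. Theorem 2 with $n=n_0$ gives $m(k)\le\lceil(1+4\delta)2^{k-1}n_0/k^2\rceil$, and (2) completes the proof. ∎

**Example 2.** A family of at most $2^{100}/100$ sets, each with at least 100 elements, is never FC.

Finally, we describe the nonFC-lists.

**Theorem 7.**

1. *There is an absolute constant $C$ such that every list with $\kappa(L)<1/20000$ is a nonFC-list, and no list with $\kappa(L)>C$ is.*
2. *Let $\varepsilon>0$, let $k$ be large in terms of $\varepsilon$, and let $k\le K\le k^2$. Suppose $l_j=0$ unless $k\le j\le K$. Then $L$ is a nonFC-list if $\sum_j l_j2^{-j}\le\frac{1-\varepsilon}{4\ln K}$, and it is not one if $\sum_j l_j2^{-j}\ge\frac{1+\varepsilon}{4\ln k}$.*

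In particular, the threshold is determined asymptotically when all sizes lie between $k$ and $k^{1+o(1)}$.

*Proof.* Part 2 follows from Theorem 4, Theorem 3 and (2). The first half of part 1 is Theorem 5.

For the second half, let $L$ be a nonFC-list. By Theorem 3 and (2), there is an absolute $k_0$ such that $\sum_{j=k}^{k^2}l_j2^{-j}<1/\ln k$ for all $k\ge k_0$. Applying this to $k,k^2,k^4,\dots$ gives
$$\sum_{j\ge k}l_j2^{-j}\le\frac2{\ln k}\qquad(k\ge k_0).$$
For $1\le j<k_0$ we have $l_j<m(j)$, and $m(j)$ is finite by [13, Theorem 11]. Hence $\kappa(L)$ is bounded by an absolute constant. ∎

## 7. Conclusions and Further Work

We have determined the asymptotic size of the smallest FC-family of $k$-element sets. We have also described, up to constant factors, all lists of sizes that force a family to be nonFC. The proofs use no computation and, unlike those of [12], have not been checked in a proof assistant.

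The constructions are random and require very large $k$. It would be interesting to find explicit FC-families of $k$-sets with $o(2^k)$ members, and to compute $m(k)$ for small $k\ge4$. The best constants in the first part of Theorem 7 also remain to be found.

## Appendix A. Proofs of lemmas and theorems

### A.1. Proof of Lemma 1

The down-set $\mathsf{pow}(V-i)$ has boundary zero, so every link is nonempty and $V=\bigcup F_c$.

**From down-sets to arbitrary families.** Fix $i$, and put $f(C)=\partial C-w_i|C|$ for $C\subseteq\mathsf{pow}(V-i)$. We claim that
$$f(C)\ge0\quad\text{if no member of }C\text{ contains a member of the link of }i.\tag{4}$$

For $j\in V-i$, let $C_0=\{W\in C:j\notin W\}$ and $C_1=\{W-j:j\in W\in C\}$ be the two sections of $C$. Then
$$f(C)=f'(C_0)+f'(C_1)+w_j|C_0\setminus C_1|,$$
where $f'$ is defined like $f$, but in $\mathsf{pow}(V-i-j)$. The boundary is a cut function of a directed graph, so
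$$f'(C_0\cup C_1)+f'(C_0\cap C_1)\le f'(C_0)+f'(C_1).$$

Let $C'$ and $C''$ have sections $(C_0\cup C_1,\,C_1)$ and $(C_0,\,C_0\cap C_1)$. The last two displays give $f(C')+f(C'')\le2f(C)$. Both new families consist of subsets of members of $C$. Both are closed under deleting $j$, and they inherit from $C$ closure under deleting any other given element.

If $f(C)<0$, we can therefore treat every $j$ in turn and reach a down-set $D$ avoiding the link with $f(D)<0$. This contradicts the hypothesis and proves (4).

**Entries and exits.** Let $F$ be a union-closed extension of $F_c$. An *exit* is a pair $(S,i)$ with $S\in F$ and $S+i\notin F$. An *entry* is a pair $(T,j)$ with $T\in F$ and $T-j\notin F$. Pairing sets that differ in one element shows that the share of $F$ is
$$\sum_{\text{entries }(T,j)}w_j\ -\sum_{\text{exits }(S,i)}w_i.\tag{5}$$

If a set $W$ contains a member of $F$, let $W^\circ$ be the largest member of $F$ inside $W$. Fix $i$, and let $C$ consist of the sets $W\subseteq V-i$ that contain a member of $F$ and satisfy $i\notin(W+i)^\circ$.

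Inequality (4) applies to all subfamilies of $C$. Indeed, if $i\in A\subseteq W+i$ for some $A\in F_c$, then $W^\circ\cup A\in F$, and so $i\in(W+i)^\circ$.

The family $C$ is the disjoint union, over the exits $(S,i)$, of the families
$$C_S=\{W:\ S\subseteq W\subseteq V-i,\ (W+i)^\circ=S\}.$$
Each $C_S$ contains $S$, together with every set between $S$ and a member of $C_S$.

**Spreading each exit.** This step is similar in spirit to Reimer's passage from a union-closed family to an up-set [17]. Order $V$ linearly. Start from $S$ and examine the elements $l\notin S+i$ in increasing order. If adding $l$ keeps the current set in $C_S$, toss a fair coin to decide whether to add it. Otherwise skip $l$.

Let $h(W)$ be the probability of ending at $W\in C_S$. This defines $h$ on all of $C$. For every $Z$ disjoint from $S$,
$$\sum_{W\in C_S}h(W)=1,\qquad\sum_{W\in C_S,\ W\supseteq Z}h(W)\le2^{-|Z|}.\tag{6}$$
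Explicitly, $h(W)=2^{-|\Phi(W)|}$, where
$$\Phi(W)=\{l\notin S+i:\ (S\cup W_{<l})+l\in C_S\}$$
and $W_{<l}$ is the set of elements of $W$ preceding $l$.

We show that $h$ is nondecreasing on $C$. Let $W\subseteq W'$ with $W\in C_S$ and $W'\in C_{S'}$, so that $S\subseteq S'$. Take $l\in\Phi(W')$. Then $l\notin S'+i$, and
$$\bigl((S\cup W_{<l})+l+i\bigr)^\circ\subseteq\bigl((S'\cup W'_{<l})+l+i\bigr)^\circ=S'.$$
The set on the left therefore contains neither $l$ nor $i$. It is a member of $F$ between $S$ and $W$, so it equals $S$. Thus $l\in\Phi(W)$, and $h(W)\le h(W')$ follows.

By this monotonicity, every boundary pair of $\{W\in C:h(W)>t\}$ is a boundary pair of $C$. Apply (4) to these families and integrate over $t>0$. With (6), we obtain
$$w_i\cdot\#\{S:(S,i)\text{ is an exit}\}\le\sum_{(W,j)\text{ boundary pair of }C}w_j\,h(W).\tag{7}$$

**Charging the entries.** Take a term on the right of (7), with $W\in C_S$, and put $T=(W+j+i)^\circ$. Since $W+j\notin C$, we have $i\in T$. Since $i\notin(W+i)^\circ$, we also have $j\in T$.

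From $S\subseteq T-j\subseteq W+i$ we get $(T-j)^\circ=S$. As $i\in T-j$ and $i\notin S$, the pair $(T,j)$ is an entry. Charge the term to this entry.

Now let $i$ vary. A charged entry $(T,j)$ determines both $S=(T-j)^\circ$ and $R=(T-j)\setminus S$. It is charged only for $i\in R$, and then only by sets $W\in C_S$ containing $R-i$. By (6), its total charge is at most
$$w_j\,|R|\,2^{1-|R|}\le w_j.$$
Summing (7) over $i$ shows that (5) is nonnegative. By Theorem 1, $F_c$ is FC. ∎

### A.2. Proof of Lemma 2

Additional sets only help, so we may assume that exactly $d=\lceil(1+2\delta)\alpha2^r/r\rceil$ sets $A_1,\dots,A_d$ are chosen. We have
$$d2^{-r}\le\frac3k,\qquad\frac rN\le\frac{2\ln k}k,\qquad\frac r{\sqrt N}\le\sqrt{2\ln k}-2u.$$

**A tail estimate.** Let $S$ be a uniform subset of the $N$-set. Put
$$H=\tfrac12\bigl(N+r+u\sqrt N\bigr),\qquad\pi=\mathbb P(|S|\ge H),\qquad\eta=e^{-\sqrt{\ln k}}.$$
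The value $H$ is at most $z=\sqrt{2\ln k}-u$ standard deviations above $N/2$. Since $e^{-z^2/2}=e^{u\sqrt{2\ln k}}/(k\ln k)$, the Berry–Esseen theorem gives
$$\pi\ge\frac{e^{-z^2/2}}{3z}-O\Bigl(\frac{\sqrt{\ln k}}k\Bigr)\ge\frac1{k\eta}.\tag{8}$$

**Random paths.** The *path towards* an $r$-set $A$ starts at $S$ and adds the elements of $A\setminus S$ in uniformly random order. For a cube edge $e=(W,j)$ from $W$ to $W+j$, let $2^{-N}\lambda_A(e)$ be the probability that the path uses $e$. This is zero if $j\notin A$.

For $j\in A$, generate the order by independent uniform times in $[0,1]$, and condition on the time $t$ of $j$. Every other element of $A$ is then present with probability $(1+t)/2$. Hence
$$\lambda_A(W,j)=\int_0^1(1+t)^{|A\cap W|}(1-t)^{|A\setminus W|-1}\,dt.$$
In particular, $\lambda_A(e)\le2^r/r$. If $A\not\subseteq W+j$, then
$$\lambda_A(W,j)\le\int_{-1}^1(1+t)^{r-2}(1-t)\,dt=\frac{2^r}{r(r-1)}.\tag{9}$$

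Now let $A$ be a uniform $r$-set. The probability $\mathbb P(A\subseteq T)$ is a nondecreasing function of $|T|$, and its average over all $T$ is $2^{-r}$. By (8),
$$\mathbb P(A\subseteq T)\le2^{-r}/\pi\le2^{-r}k\eta\qquad\text{if }|T|\le H.\tag{10}$$
Similarly, $\mathbb E_A\lambda_A(W,j)$ is a nondecreasing function of $|W|$. Its average over all $W\not\ni j$ is $\mathbb P(j\in A)=r/N$. Since $\mathbb P(|S-j|\ge H-1)\ge\pi$, we get
$$\mathbb E_A\lambda_A(W,j)\le\frac r{N\pi}\le2\eta\ln k\qquad\text{if }|W|+1\le H.\tag{11}$$

**Few paths meet a heavy edge.** Choose an index $a$ uniformly and follow the path towards $A_a$. Given $A_1,\dots,A_d$, this path uses $e$ with probability $2^{-N}\phi(e)/\alpha$, where
$$\phi(e)=\frac\alpha d\sum_{b=1}^d\lambda_{A_b}(e).$$
Call $e$ *heavy* if $\phi(e)>1/(1+\delta)$. Let $\beta$ be the probability, given the sets, that the path uses a heavy edge. We claim that $\mathbb E\beta\le2\delta^2$.

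Expose $a$, $A_a$ and the path, which ends at $T=S\cup A_a$. By Hoeffding's inequality, $\mathbb P(|T|>H)\le e^{-u^2/2}=\delta^2$. Suppose that $|T|\le H$. The other sets are still independent and uniform. By (10), the probability that one of them lies inside $T$ is at most $3\eta$.

For an edge $e$ of the path, put
$$Y_e=\frac\alpha d\sum_{b\ne a}\lambda_{A_b}(e)\,1_{A_b\not\subseteq T}.$$
By (9), this is a sum of independent terms in $[0,1/(r-1)]$. By (11), $\mathbb EY_e\le4\eta\ln k\le\delta/4$, and so $\operatorname{Var}Y_e\le4\eta\ln k/(r-1)$. The path has at most $r$ edges. By Chebyshev's inequality, the probability that some $Y_e$ exceeds $\delta/2$ is at most $128\,\eta\ln^2k$.

Outside these three events, every edge of the path satisfies
$$\phi(e)\le\frac1{1+2\delta}+\frac\delta2\le\frac1{1+\delta}.$$
Thus $\mathbb E\beta\le\delta^2+3\eta+128\,\eta\ln^2k\le2\delta^2$, as claimed.

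**Boundaries.** Let $D$ be a down-set avoiding $A_1,\dots,A_d$. The path always ends outside $D$, so it uses a boundary pair whenever it starts in $D$. Therefore
$$2^{-N}|D|\le\beta+\frac{2^{-N}\partial D}{\alpha(1+\delta)}.$$
Define
$$\Psi=\max_D\ 2^{-N}\bigl((1+\delta)|D|-\partial D/\alpha\bigr),$$
where the maximum is over all avoiding down-sets. Then $\Psi\le(1+\delta)\beta$, so $\mathbb E\Psi\le4\delta^2\le\delta/8$.

Suppose one of the sets is replaced by $A'$. Deleting all supersets of $A'$ from an avoiding down-set gives a down-set that avoids the new collection. This removes at most $2^{N-r}$ members and creates at most $r2^{N-r}$ boundary pairs. By symmetry, $\Psi$ changes by at most $(2+r/\alpha)2^{-r}\le k^{22}2^{-r}$. Since $d\le2^r$, McDiarmid's inequality gives
$$\mathbb P(\Psi>\delta/4)\le\exp\Bigl(-\frac{\delta^22^r}{32k^{44}}\Bigr)\le\exp(-2^{2k/3}).$$

Assume that $\Psi\le\delta/4$, and let $D$ be an avoiding down-set. If $|D|\ge2^N/4$, then $\partial D/\alpha\ge(1+\delta)|D|-\delta2^N/4\ge|D|$. If $|D|<2^N/4$, the edge-isoperimetric inequality gives $\partial D\ge2|D|\ge\alpha|D|$. ∎

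### A.3. Proof of Theorem 3

Adding sets preserves the FC property. It therefore suffices to find an FC-family with at most $l_j$ members of each size $j$.

Put $n=n_0$, and $a_p=l_{k+p}2^{-k-p}$ for $0\le p\le k^2-k$. Decrease the entries of $L$ so that each $a_p>1$ becomes 1 and each $a_p<k^{-3}$ becomes 0. We still have
$$a:=\sum_pa_p\ge(1+7\delta)\frac n{2k^2}.$$
Let $b=\sum_pp\,a_p$. If $b=0$, then Theorem 2 applies. Otherwise $k^{-3}\le b\le k^4$.

**The construction.** Take disjoint sets $V_0$ and $Y$ of sizes $n$ and $q=k^{12}$. Give weight 1 to the elements of $V_0$, and weight
$$\omega=kb/q\in[k^{-14},k^{-7}]$$
to those of $Y$. For each $p$, choose $l_{k+p}$ sets, each the union of a uniform $k$-subset of $V_0$ and a uniform $p$-subset of $Y$. All choices are independent.

Fix $i\in V_0\cup Y$. Let $r=k-1$ if $i\in V_0$, and $r=k$ otherwise. Put $\theta=k^7+2w_i/\omega$, and for $Z\subseteq Y-i$ put $x(Z)=2|Z|-|Y-i|$. Call $Z$ *good* if $x(Z)\ge-\theta$. Call a chosen set $A$ *active* for $(i,Z)$ if $i\in A$ and $(A-i)\cap Y\subseteq Z$.

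**Counting active sets.** Let $Z$ be good, and put $\varepsilon=(\theta+2k^2)/|Y-i|$. For $p\le k^2$, a uniform $p$-subset of $Y-i$ lies in $Z$ with probability at least
$$2^{-p}(1-\varepsilon)_+^p\ge2^{-p}(1-p\varepsilon).$$

If $i\in V_0$, then $b\varepsilon\le4/k$. The expected number of active sets is then at least $\frac kn2^k(a-4/k)$.

If $i\in Y$, then $k^2\varepsilon\le2k^{-3}$. The expected number is then at least
$$\sum_pl_{k+p}\,\frac pq\,2^{1-p}(1-2k^{-3})=2(1-2k^{-3})\,\frac{\omega2^k}k.$$

In both cases the expectation is at least $(1+6\delta)w_i2^r/k$. By Chernoff's inequality, there are at least $(1+5\delta)w_i2^r/k$ active sets, except with probability at most $\exp(-2^{2k/3})$.

Given which sets are active, their traces on $V_0-i$ are independent uniform $r$-sets. So Lemma 2 applies to these traces with $\alpha=(1+\delta)w_i$. There are at most $(n+q)2^q$ pairs $(i,Z)$. We can therefore fix an outcome in which the conclusion of Lemma 2 holds for every $i$ and every good $Z$.

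**Checking Lemma 1.** Let $D$ be a down-set avoiding the link of $i$. Put
$$D_Z=\{W\subseteq V_0-i:W\cup Z\in D\},\qquad f(Z)=|D_Z|.$$
The function $f$ is nonincreasing. Each $D_Z$ is a down-set avoiding the traces of the active sets. Hence $\partial D_Z\ge(1+\delta)w_if(Z)$ for good $Z$, where the boundary is taken in $\mathsf{pow}(V_0-i)$.

Define
$$G(Z)=\omega x(Z)+\min\bigl\{2w_i,\ \omega(-x(Z)-k^7)_+\bigr\}.$$
This function is nondecreasing, and the minimum equals $2w_i$ when $Z$ is not good. By Chebyshev's inequality, the average of $G$ is at most $2w_iq/k^{14}\le\delta w_i$.

Applying Proposition 1 to $D$ and to each $D_Z$, we get
$$\partial D-w_i|D|=\sum_Z\bigl(\partial D_Z-w_if(Z)-\omega x(Z)f(Z)\bigr)\ge\sum_Zf(Z)\bigl(\delta w_i-G(Z)\bigr).$$
Both factors in the last sum are nonincreasing and have nonnegative average. The sum is therefore nonnegative by Harris's inequality, and Lemma 1 shows that the family is FC. ∎

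### A.4. Proof of Theorem 4

We use the notation of Section 5, with $w$ scaled so that $\sum_iw_i^2=1$. For each $i$ with $w_i>0$, put
$$\tau_i=\sqrt{2\ln(1/w_i)},\qquad t_i=\tau_i+3.$$
Let $U_i$ consist of the sets $S\ni i$ that have $X(S)>t_i$ or contain a member $A\ni i$ of $F_c$. This is an up-set, and Proposition 2 gives
$$w_i\le2\,\mathbb E[X1_{X>t_i}]+2\sum_{A\ni i}\mathbb E[X_+1_{X\le t_i}1_{A\subseteq S}].$$

By (1), the first term is at most $2(t_i+1)e^{-3\tau_i-9/2}w_i$. This is at most $w_i/(t_i+1)$, because $2(\tau_i+4)^2\le32e^{\tau_i/2}\le e^{3\tau_i+9/2}$. Move this term to the left and multiply by $1+1/t_i$. Since $(1+1/t_i)X_+\le X_++1$ when $X\le t_i$, we obtain
$$w_i\le\sum_{A\ni i}2^{1-|A|}\,\mathbb E\bigl[(X_++1)1_{X\le t_i}\bigm|A\subseteq S\bigr].$$
Multiplying by $w_i$ and summing over $i$ gives
$$1\le\sum_A2^{1-|A|}\,\mathbb E\bigl[(X_++1)Q_A\bigm|A\subseteq S\bigr],\qquad Q_A=\sum_{i\in A,\ w_i>0}w_i1_{X\le t_i}.\tag{12}$$

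Fix $A$ and put $\tau=\sqrt{2\ln|A|}$. Given $A\subseteq S$, we have $X=w(A)+X'$, where $X'$ is the signed sum of the weights outside $A$. In particular $\mathbb E|X'|\le1$. There are two cases.

- If $X\le\tau+3$, then $X_++1\le\tau+4$ and $Q_A\le w(A)\le\tau+3+|X'|$.
- If $X=\tau+3+v$ with $v>0$, then every $i$ counted in $Q_A$ has $\tau_i\ge\tau+v$. Hence $Q_A\le|A|e^{-(\tau+v)^2/2}\le e^{-v^2/2}$, and $(X_++1)Q_A\le\tau+5$.

In both cases $(X_++1)Q_A\le(\tau+4)(\tau+3+|X'|)$. The conditional expectation in (12) is therefore at most $(\tau+4)^2$, which proves the theorem. ∎

### A.5. Proof of Theorem 5

Let $F_c$ be an $L$-partitioned FC-family, and write $\kappa=\kappa(L)$. We use the notation of Section 5, with $V=\{1,\dots,n\}$ and $w_1\ge\dots\ge w_n$.

**Choosing a scale.** For $p\ge0$ put
$$V_p=\{j\in V:j\le e^{4^p}\},\qquad\nu_p=\Bigl(\sum_{j\in V_p}w_j^2\Bigr)^{1/2},\qquad X_p=w(S\cap V_p)-w(V_p\setminus S).$$
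Since the weights are nonincreasing,
$$w_j\le2\nu_pe^{-4^p/2}\qquad\text{for }j\in V\setminus V_p.\tag{13}$$

Choose $s\ge0$ maximizing $(2/3)^s\nu_s$, and scale $w$ so that $\nu_s=1$. Then $\nu_p\le(3/2)^{p-s}$ for all $p\ge0$. Let $I=V_s\setminus V_{s-1}$, where $V_{-1}=\emptyset$. We have
$$\sum_{i\in I}w_i^2\ge\frac12,\qquad w(I)\le e^{4^s/2},\qquad w_i\le2e^{-4^s/8}\quad(i\in I).\tag{14}$$
The second bound follows from the Cauchy–Schwarz inequality. The third follows from (13) if $s\ge1$, and from $w_i\le1$ if $s=0$.

**The test families.** For $p\ge s$, let $T_p$ be the up-set on which $X_p>4\cdot2^p\nu_p$, and let $T=\bigcup_{p\ge s}T_p$. By (1) and (14),
$$w(I)\sum_{p\ge s}\mathbb E[X_p1_{S\in T_p}]\le5\sum_{p\ge0}3^pe^{-7\cdot4^p}<\frac18.\tag{15}$$

For $i\in I$, let $U_i$ be the union of the up-sets $\{S\in T_p:i\in S\}$ for $p\ge s$, and of the up-sets $\{S:S\supseteq A\}$ for $A\ni i$. An element pivotal for $U_i$ is pivotal for each of these up-sets that contains $S$. Splitting according to whether $S\in T$, and using (3) and Proposition 2, we obtain
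$$\frac{w_i}2\le\sum_{p\ge s}\mathbb E[X1_{i\in S\in T_p}]+\sum_{A\ni i}w(A)\,\mathbb P(A\subseteq S,\ S\notin T).$$

The event $i\in S\in T_p$ depends only on $S\cap V_p$. So the $p$-th term equals $\mathbb E[X_p1_{i\in S\in T_p}]$, which is at most $\mathbb E[X_p1_{S\in T_p}]$. Multiply by $w_i$ and sum over $I$. By (14) and (15),
$$\frac18\le\sum_A2^{-|A|}\gamma(A),\qquad\gamma(A)=w(A\cap I)\,w(A)\,\mathbb P(S\notin T\mid A\subseteq S).\tag{16}$$

**Estimating $\gamma(A)$.** Let $p=p(A)$ be the least $p\ge s$ with $|A|\le e^{4^p/2}$. By (13), $w(A\setminus V_p)\le2\nu_p$. Given $A\subseteq S$, write $X_t=w(A\cap V_t)+X'_t$, where $\mathbb E(X'_t)^2\le\nu_t^2$. If also $S\notin T$, then
$$w(A\cap I)\le4\cdot2^s+|X'_s|,\qquad w(A)\le(4\cdot2^p+2)\nu_p+|X'_p|.$$
The right-hand sides have $L^2$-norms at most $5\cdot2^s$ and $7\cdot2^p\nu_p$. Using both bounds with the Cauchy–Schwarz inequality, or the second bound alone, we get
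$$\gamma(A)\le35\cdot2^{s+p}\nu_p,\qquad\gamma(A)\le7\cdot2^p\nu_p\,w(A\cap I).\tag{17}$$

If $|A|\le e^{4^s/16}$, then $p(A)=s$, and $w(A\cap I)\le2e^{-4^s/16}$ by (14). Hence $\gamma(A)\le14\cdot2^se^{-4^s/16}\le25$. These sets contribute at most $25\kappa/\ln2\le37\kappa$ to (16).

Every other set with $p(A)=p$ has $|A|>e^{4^p/16}$. By the definition of $\kappa$, the sum of $2^{-|A|}$ over such sets is at most $16\kappa\,4^{-p}$. By (17), the remaining sets together contribute at most
$$560\,\kappa\sum_{p\ge s}(3/4)^{p-s}=2240\,\kappa.$$
Thus $1/8\le2277\,\kappa$, and so $\kappa\ge1/20000$. ∎
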